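\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathcal{K}_1(\mathbb{D})}

\begin{document}

\title{Two Orthonormal Bases Are a Worst Case for Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For targets in the variation space, matching pursuit converges at the rate $n^{-1/2}$ when the dictionary is an orthonormal basis. Over arbitrary dictionaries, Klusowski and Siegel showed that the sharp exponent is $\alpha_*=0.182\ldots$. We ask how much redundancy is needed to cause this loss, and find that almost none is. The exponent $\alpha_*$ remains sharp for unions of two orthonormal bases, however incoherent, and for unit norm tight frames of any redundancy greater than one. We also determine the effect of the coherence $\mu$: the error is at most of order $n^{-1/2}(1+\mu n)^{1/2-\alpha_*}$, and pairs of bases show that the exponent in this bound cannot be improved. Finally, adding a single vector to an orthonormal basis can already cost a power of $n$.
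\end{abstract}

\section{Introduction}

Matching pursuit \cite{MZ} builds a sparse approximation of a signal one term at a time, always using the dictionary element that correlates best with what is left. Its appeal is that it applies to redundant dictionaries. In signal processing the redundancy is often mild, standard examples being tight frames and pairs of incoherent orthonormal bases \cite{DH,EB}. The known worst-case dictionaries are not of this kind. This paper asks whether such structure protects the algorithm from its worst-case behavior.

Let $H$ be a real Hilbert space. A dictionary is a symmetric set $\D\subset H$ of unit vectors, called atoms. We identify a system of unit vectors with the dictionary obtained by adjoining their negatives. Given a target $f$, matching pursuit, also called the pure greedy algorithm, computes
\begin{equation}\label{mp}
 f_0=0,\qquad d_n\in\argmax_{d\in\D}\langle r_{n-1},d\rangle,\qquad f_n=f_{n-1}+\langle r_{n-1},d_n\rangle d_n,
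\end{equation}
where $r_n=f-f_n$. Any sequence obeying \eqref{mp} is called a realization. The variation norm $\|f\|_{\K}$ is the gauge of the closed convex hull of $\D$, and the coherence of $\D$ is
\[
 \sup\{|\langle d,d'\rangle|:\ d,d'\in\D,\ d\neq\pm d'\}.
\]
A system $(u_i)$ of unit vectors has Bessel bound $B$ if $\sum_i\langle x,u_i\rangle^2\le B\|x\|^2$ for all $x\in H$. It is a tight frame of redundancy $B$ if equality always holds. A tight frame of redundancy one is an orthonormal basis.

For general dictionaries, DeVore and Temlyakov \cite{DT} obtained the rate $n^{-1/6}$, and Konyagin and Temlyakov \cite{KT} the rate $n^{-11/62}$. Sil'nichenko \cite{Sil} then proved that
\begin{equation}\label{sil}
 \|f-f_n\|\le C\|f\|_{\K}n^{-\alpha_*},\qquad \alpha_*=\frac{\gamma}{2(2+\gamma)}=0.182\ldots,
\end{equation}
where $\gamma\in(1.1,1.2)$ solves
\begin{equation}\label{gamma}
 (1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma .
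\end{equation}
Lower bounds with exponents $0.27$ and $0.1898$ were found by Livshitz and Temlyakov \cite{LT} and by Livshits \cite{Liv}. Klusowski and Siegel \cite{KS} closed the gap by constructing, for each $\alpha>\alpha_*$, a dictionary and a target in $\K$ with error at least $cn^{-\alpha}$.

Structure in the dictionary is known to help in some cases. For an orthonormal basis the rate is the optimal $n^{-1/2}$. Livshitz \cite{Liv2} extended this to dictionaries in which the absolute inner products of any atom with all the others sum to less than $1/3$. He also announced that mere boundedness of these sums permits a rate $n^{-1/2+\delta}$ for some $\delta>0$. If the coherence is $\mu$ and $f$ is a combination of fewer than $(1+1/\mu)/2$ atoms, then the convergence is exponential \cite{Tropp,GV}. Improved polynomial rates for sparse targets under eigenvalue conditions appear in \cite{LSK}.

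One might therefore expect the exponent to move gradually from $1/2$ to $\alpha_*$ as the redundancy grows. Our main result is that it falls all the way at once.

\begin{theorem}\label{lower}
Let $\alpha_*<\alpha<1/2$ and $B>1$. There are constants $c,C>0$, depending only on $\alpha$ and $B$, with the following property. For every $0<\mu<1$ there is a dictionary $\D\subset\ell^2$ of coherence at most $\mu$, and a non-zero linear combination $f$ of at most $C/\mu$ atoms, such that every realization of \eqref{mp} satisfies
\begin{equation}\label{lower-eq}
 \|f-f_n\|\ge c\,\|f\|_{\K}\,\mu^{1/2}(1+\mu n)^{-\alpha},\qquad n\ge0 .
\end{equation}
The dictionary can be taken to be either of the following:
\begin{itemize}
\item[(a)] the union of two orthonormal bases;
\item[(b)] a tight frame of redundancy $B$.
\end{itemize}
\end{theorem}

By the exponential convergence quoted above, the sparsity $C/\mu$ is optimal up to the constant. The dependence of \eqref{lower-eq} on $\mu$ is matched by the following refinement of \eqref{sil}.

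\begin{theorem}\label{upper}
There is an absolute constant $C$ such that for every dictionary of coherence at most $\mu\in(0,1]$, every $f\in\K$ and every realization of \eqref{mp},
\[
 \|f-f_n\|\le C\|f\|_{\K}\,n^{-1/2}(1+\mu n)^{1/2-\alpha_*},\qquad n\ge1 .
\]
\end{theorem}

Thus incoherence guarantees the optimal rate for about $1/\mu$ steps, and after that the exponent $\alpha_*$ takes over, even for a pair of bases. In $\mathbb R^D$, a dictionary containing an orthonormal basis gives $\|r_n\|\le(1-1/D)^{n/2}\|f\|$, so the slow regime must end after roughly $D$ steps. It can last almost this long, with a coherence close to the smallest possible value $D^{-1/2}$.

\begin{corollary}\label{finite}
Let $\alpha_*<\alpha<1/2$. There are constants $c,c_1,C_1>0$ such that, whenever $D\ge2$ and $C_1\sqrt{(\log D)/D}\le\mu<1$, some union of two orthonormal bases of $\mathbb R^D$ with coherence at most $\mu$ admits a target $f\ne0$ and a realization satisfying \eqref{lower-eq} for all $n\le c_1D/\log D$.
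\end{corollary}

The least redundant dictionary that is not a basis consists of a basis and one more vector. DeVore and Temlyakov \cite{DT} used such a dictionary to show that a target with two terms can have error of order at least $n^{-1/2}$. We show that the rate $n^{-1/2}$ itself can fail.

\begin{theorem}\label{one}
There are $\delta,c>0$, a dictionary consisting of the standard basis of $\ell^2$ and one further unit vector, and a finite linear combination $f$ of its atoms, such that every realization of \eqref{mp} satisfies $\|f-f_n\|\ge cn^{-1/2+\delta}$ for all $n\ge1$.
\end{theorem}

The construction in \cite{KS}, which develops those of \cite{LT,Liv}, selects each atom at most once. Under a Bessel bound $B$, this would force
\[
 \|r_m-r_n\|^2\le B(\|r_m\|^2-\|r_n\|^2),\qquad m<n,
\]
which leaves the residual little room to change direction when $B$ is near one. Our construction instead sends many fronts along a single sequence of atoms, so that the same atoms are used many times. It does not rely on the lower bound of \cite{KS}. An explicit positive definite function takes the place of the non-linear integral equation used there, and no computer verification is needed.

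As in \cite{KS}, our lower bound does not include the endpoint $\alpha=\alpha_*$. Our bases are built for the purpose, and we do not determine the rate for specific pairs such as spikes and sines. We also leave open the best value of $\delta$ in Theorem \ref{one}.

\section{Construction of the Worst-Case Bases and Frames}

In this section we derive Theorem \ref{lower} and Corollary \ref{finite} from two propositions, which are proved in Sections \ref{sec-model} and \ref{sec-profile}.

\subsection{A Stationary Model}

We first build a run of a weighted form of the algorithm. The parameters are integers $J,M\ge2$, numbers $h,\sigma>0$, an even function $\psi\in C_c^\infty(\mathbb R)$, and an even, finitely supported sequence $E$. Put
\[
 w(0)=0,\qquad w(j)=\frac{(J-|j|)_+}{J(J-1)}\quad(j\ne0),\qquad F(j)=\sum_{m\ge1}w(m)(m-|j|)_+,
\]
and define the finitely supported sequence
\begin{equation}\label{Gamma}
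 \Gamma(j)=\frac{\sigma\,\psi(hj)}{2\alpha hM}+F(j)+E(j),\qquad j\in\mathbb Z .
\end{equation}
If $\Gamma$ is positive definite, there are vectors $(Z_i)_{i\in\mathbb Z}$ in a real Hilbert space $H_0$ with $\langle Z_i,Z_j\rangle=\Gamma(i-j)$. Set
\[
 \rho=e^{-\alpha h},\qquad v_i=Z_i-\rho Z_{i+1},\qquad p_l=10J\cdot2^l,\qquad c_l=e^{hp_l/2}\quad(1\le l\le M).
\]
For $k\ge0$ and $s\in[0,1]^M$ let
\begin{equation}\label{Rks}
 R_k(s)=\rho^k\sum_{l=1}^Mc_l\,(Z_{k+p_l}-s_lv_{k+p_l}),\qquad R_k=R_k(0).
\end{equation}
Then $R_k(1,\dots,1)=R_{k+1}$ and $\|R_k\|=\rho^k\|R_0\|$. The vector $R_k$ will be the residual at the start of round $k$. During that round the algorithm works on the $M$ indices $k+p_l$, which we call the fronts, and $s$ records its progress. We compare correlations through the levels
\[
 \ell_i(x)=e^{-hi/2}\langle x,v_i\rangle,\qquad\text{and we write}\qquad Q_k=e^{-(\alpha+1/2)hk}.
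\]

\begin{proposition}\label{model}
Let $0<\alpha<1/2$ and $B>1$. Suppose that $\psi\in C_c^\infty(\mathbb R)$ is even and positive definite, that $\psi(0)=1$, and that
\begin{equation}\label{Phi}
 \Phi(t)=e^{-t/2}\,\frac{\alpha\psi(t)-\psi'(t)}{2\alpha}\qquad\text{satisfies}\qquad\sup_t|\Phi(t)|<1 .
\end{equation}
Then $J,M,h,\sigma,E$ can be chosen so that $\Gamma$ is positive definite and the following hold for all $k\ge0$.
\begin{itemize}
\item[(i)] The $v_i$ are unit vectors with Bessel bound $B$.
\item[(ii)] The vectors $v_{k+p_1},\dots,v_{k+p_M}$ are orthonormal, and $\langle R_k,v_{k+p_l}\rangle=\rho^kc_l$. In particular, $\ell_{k+p_l}(R_k)=Q_k$.
\item[(iii)] If $i\notin\{k+p_1,\dots,k+p_M\}$ and $s\in[0,1]^M$, then $|\ell_i(R_k(s))|\le Q_{k+1}$.
\end{itemize}
\end{proposition}

The three terms of \eqref{Gamma} have separate roles. In round $0$, the first term gives index $i$ a level close to $\Phi(hi)$, which is $1/2$ near the fronts. The second lifts the fronts to level $1$. The third is a small correction that makes (ii) exact. Since $M$ fronts contribute to each level, the first term can carry the factor $1/M$, and this is what makes the Bessel bound small.

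\begin{proposition}\label{profile}
A function $\psi$ as in Proposition \ref{model} exists for every $\alpha_*<\alpha<1/2$.
\end{proposition}

\subsection{Removing the Weights}\label{sec-weights}

Let $z$ be a vector and $N\ge\max(2,\|z\|^2)$ an integer. Adjoin to the space a new orthogonal copy of $\mathbb R^{N-1}$, and let $u_1,\dots,u_N$ be unit vectors forming a regular simplex in it. To \emph{spread $z$ over $N$ vectors} means to form
\[
 b_j=N^{-1/2}z+(1-\|z\|^2/N)^{1/2}u_j,\qquad 1\le j\le N .
\]
These are unit vectors, and
\begin{equation}\label{spread}
 \sum_jb_j=\sqrt N z,\qquad \langle b_i,b_j\rangle=\frac{\|z\|^2-1}{N-1}\quad(i\ne j),\qquad
 \sum_jb_j\otimes b_j=(z\otimes z)\oplus\frac{N-\|z\|^2}{N-1}I .
\end{equation}
In particular, they are orthonormal when $\|z\|=1$.

For an orthonormal set $\mathcal A$, let $P_{\mathcal A}$ be the orthogonal projection onto its span. We say that a system $\mathcal U$ of unit vectors \emph{follows} $(R_k)$ with thresholds $\theta_k>0$ if there are finite orthonormal sets $\mathcal B_k\subset\mathcal U$ such that
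\begin{equation}\label{follow}
\begin{aligned}
 &R_{k+1}=R_k-P_{\mathcal B_k}R_k,\\
 &\langle R_k,d\rangle>\theta_k &&\text{for } d\in\mathcal B_k,\\
 &|\langle R_k-P_{\mathcal A}R_k,d\rangle|\le\theta_k&&\text{for } \mathcal A\subset\mathcal B_k,\ d\in\mathcal U\setminus\mathcal B_k .
\end{aligned}
\end{equation}
In this case every realization of \eqref{mp} with target $R_0$ selects the elements of $\mathcal B_0$ once each in some order, arrives at $R_1$, then does the same with $\mathcal B_1$, and so on.

Apply Propositions \ref{model} and \ref{profile} with $(B+1)/2$ in place of $B$. By (ii), $R_0\neq0$. Since $\Gamma$ has finite support, $\langle R_k(s),R_0\rangle=0$ for large $k$. We can therefore fix $\tau>0$ with
\[
 \tau^2\|R_0\|^2\le\min\Big(1,\frac{B-1}2\Big),\qquad \tau|\langle R_k(s),R_0\rangle|\le Q_{k+1}\quad\text{for all }k,s .
\]
Choose $N_0\ge2$ so that $N/(N-1)\le B$ and $Q_1<\sqrt{N/(N+1)}$ for all $N\ge N_0$. Nothing so far depends on $\mu$.

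Now let $N=\lceil N_0/\mu\rceil$. Form the system $\mathcal U$ by spreading $\tau R_0$ over $N$ vectors and, for each $i\ge0$, spreading $v_i$ over $N_i=\lceil Ne^{hi}\rceil$ vectors. By \eqref{spread} and (i), $\mathcal U$ has Bessel bound $B$ and coherence at most $1/(N-1)\le\mu$. It is also \emph{locally finite}, meaning that each element is orthogonal to all but finitely many others. The target $f=R_0$ is a combination of $N$ elements, with variation norm at most $\sqrt N/\tau$.

We claim that $\mathcal U$ follows $(R_k)$ with $\theta_k=Q_{k+1}/\sqrt N$. Let $\mathcal B_k$ consist of the vectors obtained from $v_{k+p_1},\dots,v_{k+p_M}$. By (ii) and \eqref{spread}, this set is orthonormal and the first line of \eqref{follow} holds. If $d\in\mathcal B_k$ comes from $v_i$, then
\[
 \langle R_k,d\rangle=Q_ke^{hi/2}N_i^{-1/2}\ge Q_k(N+1)^{-1/2}>\theta_k .
\]
Finally, let $\mathcal A\subset\mathcal B_k$ contain a fraction $s_l$ of the vectors obtained from $v_{k+p_l}$. Then $R_k-P_{\mathcal A}R_k$ equals $R_k(s)$ plus a vector in the spaces adjoined for these $M$ groups. The latter vector is orthogonal to $\mathcal U\setminus\mathcal B_k$. The last line of \eqref{follow} therefore follows from (iii) and the choice of $\tau$.

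Suppose that exactly $k$ rounds are complete after $n$ steps. If $k\ge1$, then $n\ge|\mathcal B_{k-1}|\ge Ne^{hk}$. In all cases $e^{hk}\le1+n/N$, and hence
\begin{equation}\label{rate}
 \|r_n\|\ge\|R_{k+1}\|\ge\rho\|R_0\|(1+n/N)^{-\alpha},\qquad
 \frac{\langle r_n,d_{n+1}\rangle}{\|r_n\|}\ge\frac{\theta_k}{\|R_k\|}\ge\frac{c}{\sqrt{N+n}} .
\end{equation}
Since $1/\mu\le N\le C/\mu$, the first estimate gives \eqref{lower-eq} for the dictionary $\mathcal U$.

\subsection{Splitting into Two Orthonormal Systems}\label{sec-split}

Take $B=2$ above. We use a Naimark complement. The Gram matrix $G$ of $\mathcal U$ satisfies $G\le2I$, so there are vectors $(\tilde d)_{d\in\mathcal U}$ in another Hilbert space with Gram matrix $2I-G$. Put $d^\pm=(d\oplus\pm\tilde d)/\sqrt2$. For $d,b\in\mathcal U$,
\[
 \langle d^+,b^+\rangle=\langle d^-,b^-\rangle=\delta_{db},\qquad
 \langle d^+,b^-\rangle=\langle d,b\rangle-\delta_{db},\qquad d^++d^-=\sqrt2\,d .
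\]
Thus $\mathcal U^+=\{d^+\}$ and $\mathcal U^-=\{d^-\}$ are orthonormal systems. Their union is locally finite and has coherence at most $\mu$. The target is a combination of $2N$ of its elements, with variation norm at most $\sqrt{2N}/\tau$.

The union follows $(R_k)$ with the sets $\{d^+,d^-:d\in\mathcal B_k\}$ and the thresholds $\theta_k/\sqrt2$. Indeed, these sets are orthonormal and $\langle R_k,d^\pm\rangle=\langle R_k,d\rangle/\sqrt2$, which gives the first two lines of \eqref{follow}. For the third, let
\[
 \mathcal A=\{b^+:b\in\mathcal A_+\}\cup\{b^-:b\in\mathcal A_-\},\qquad \mathcal A_\pm\subset\mathcal B_k .
\]
For $d\notin\mathcal B_k$ we have
\[
 \langle R_k-P_{\mathcal A}R_k,d^\pm\rangle=\frac1{\sqrt2}\langle R_k-P_{\mathcal A_\mp}R_k,d\rangle ,
\]
as required. Consequently \eqref{rate} and \eqref{lower-eq} hold for $\mathcal U^+\cup\mathcal U^-$.

\subsection{Completing the Systems}

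Extending a Bessel sequence to a tight frame is a standard operation. Here we need the added vectors to have unit norm and never to be selected.

\begin{lemma}\label{complete}
Let $\mathcal V=\mathcal V_1\cup\dots\cup\mathcal V_m$ be a countable, locally finite system of unit vectors with coherence at most $\mu$, where $\mu>0$. Suppose each $\mathcal V_j$ has Bessel bound $B\ge1$. Then the $\mathcal V_j$ can be extended to tight frames of redundancy $B$ for a common separable Hilbert space, so that their union has coherence at most $\mu$ and each added vector $b$ satisfies
\begin{equation}\label{harmless}
 |\langle r,b\rangle|\le\frac12\sup_{d\in\mathcal V}|\langle r,d\rangle|\qquad\text{for all } r\in\operatorname{span}\mathcal V .
\end{equation}
\end{lemma}

\begin{proof}
We add finitely many vectors at a time, preserving the hypotheses. To treat a pair $(j,x)$, where $x$ belongs to the current system, consider
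\[
 T=BI-\sum_{d}d\otimes d\ge0
\]
on the closed span of the current system, the sum being over the current $j$-th class. If $Tx=0$, we do nothing. Otherwise set $z=Tx/\langle Tx,x\rangle^{1/2}$. The operator $T-z\otimes z$ annihilates $x$, and it is non-negative by the Cauchy--Schwarz inequality.

Spread $z$ over a large number $N'$ of vectors, and add them to the $j$-th class. By \eqref{spread}, the Bessel bound is preserved as long as $(N'-\|z\|^2)/(N'-1)\le B$. For $B>1$ this holds when $N'$ is large. For $B=1$ the class is orthonormal, so $T$ is a projection and $\|z\|=1$, and it holds for all $N'$.

By local finiteness, $z$ is a finite combination of current vectors. Hence the enlarged system is locally finite. Also, by induction, $|\langle r,z\rangle|\le C_z\sup_{d\in\mathcal V}|\langle r,d\rangle|$ on $\operatorname{span}\mathcal V$. Since $\langle y,b\rangle=\langle y,z\rangle/\sqrt{N'}$ for every $y$ in the previous space, a large $N'$ gives \eqref{harmless}. Together with \eqref{spread}, it also gives the coherence bound.

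Process the pairs $(j,x)$ in an order that eventually reaches every pair, including those created along the way. In the limit, the frame operator $S_j$ of the $j$-th class satisfies $S_j\le BI$ on the closed span of the final system, and $\langle S_jx,x\rangle=B$ for every $x$ in that system. Thus $(BI-S_j)x=0$ for all such $x$, and $S_j=BI$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For (a), apply Lemma \ref{complete} to the two classes $\mathcal U^+,\mathcal U^-$ with Bessel bound $1$. For (b), apply it to the single class $\mathcal U$. By \eqref{harmless}, no added vector is ever selected, so the realizations with target $f$ are unchanged. Adding atoms does not increase $\|f\|_{\K}$. Hence \eqref{lower-eq} persists.
\end{proof}

\begin{proof}[Proof of Corollary \ref{finite}]
Let $m=\lfloor c_1D/\log D\rfloor$ and fix a realization for $\mathcal U^+\cup\mathcal U^-$. Keep only the atoms selected in the first $m$ steps and the $2N$ atoms representing $f$. The hypothesis gives $N\le2N_0/\mu^2\le2N_0C_1^{-2}D/\log D$. For small $c_1$ and large $C_1$, we therefore keep at most $D/2$ atoms, and may regard them as vectors in $\mathbb R^D$.

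Complete the two orthonormal systems by independent, uniformly random orthonormal bases of their orthogonal complements. Each added vector $b$ is uniform on the unit sphere of a subspace of dimension at least $D/2$. For fixed $x$ and $t=4\sqrt{(\log D)/D}$, the usual estimate for spherical caps gives
\[
 \mathbb P\big(|\langle x,b\rangle|>t\|x\|\big)\le2e^{-Dt^2/4}=2D^{-4}.
\]
By a union bound, there is an outcome in which $|\langle x,b\rangle|\le t\|x\|$ whenever $x$ is one of $r_0,\dots,r_{m-1}$ or belongs to the basis not containing $b$. With $c_1$ small and $C_1$ large, we have $t\le\mu$ and $t<c/\sqrt{N+m}$. The second estimate in \eqref{rate} then shows that the first $m$ steps remain valid.
\end{proof}

\section{Proof of Proposition \ref{model}}\label{sec-model}

Choose $J,M\ge2$ so that
\begin{equation}\label{JM}
 1+\frac1{J-1}+\frac{\|\alpha^2\psi-\psi''\|_{L^1}}{2\alpha M}<B .
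\end{equation}
They remain fixed, and all limits below are as $h\to0$.

\subsection{The Short-Range Part}

We have $\sum_{m\ge1}w(m)=1/2$ and $w(1)=1/J$. The sequence $(m-|j|)_+$ has Fourier series $|1+e^{i\omega}+\dots+e^{i(m-1)\omega}|^2$. Therefore
\begin{equation}\label{fourier}
 \hat F\ge\frac1J,\qquad \hat w\ge-\frac1{J-1}.
\end{equation}
In particular, $\Gamma$ is positive definite whenever $\sigma>0$ and $\|E\|_{\ell^1}\le1/J$.

Let $S(j)=F(j)-F(j+1)$. This equals $\sum_{m>j}w(m)$ for $j\ge0$ and $-\sum_{m\ge|j|}w(m)$ for $j<0$. Thus
\begin{equation}\label{S}
 S(0)=\frac12,\qquad -\frac12\le S(j)\le\frac12-\frac1J\quad(j\ne0),\qquad S(j)=0\quad(|j|\ge J),
\end{equation}
and $S(j)-S(j-1)=\delta_{j0}-w(j)$.

\subsection{The Equations at the Fronts}

Write
\[
 T(j)=\langle Z_0,v_j\rangle=\Gamma(j)-\rho\Gamma(j+1),\qquad G(j)=\langle v_0,v_j\rangle=T(j)-\rho T(j-1).
\]
The expressions in terms of $\Gamma$ make sense for all $\sigma$ and $E$, and $G$ is even. We take $E$ supported in $[-p_M,p_M]$ and impose
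\begin{align}
 &G(0)=1,\qquad G(p_l-p_m+j)=0\qquad(l>m,\ j=-1,0,1),\label{E1}\\
 &\sum_{m=1}^Mc_mT(p_l-p_m)=c_l\qquad(1\le l\le M).\label{E2}
\end{align}
These equations imply $\|v_i\|=1$ and (ii). They form a linear system of fixed size in the unknowns $(\sigma,E)$.

Put $e(j)=E(j)-E(j+1)$. The numbers $e(0),\dots,e(p_M)$ are free coordinates for $E$, and $e(-j)=-e(j-1)$. Since $\psi(0)=1$ and $\psi'(0)=0$, the coefficients of the system converge as $h\to0$. In the limiting system $c_l=1$, and
\[
 T(j)=\frac{\sigma}{2M}+S(j)+e(j),\qquad G(j)=\delta_{j0}-w(j)+e(j)-e(j-1).
\]
By \eqref{S}, this system has the solution $(\sigma,E)=(1,0)$.

Its linear part is surjective. To see this, note that the differences $p=p_l-p_m$ with $l>m$ are distinct positive multiples of $10J$. The first equation of \eqref{E1} involves only $2e(0)$. The three equations for a given $p$ involve the consecutive differences of $e(p-2),\dots,e(p+1)$. These groups of variables are disjoint, so the left sides of \eqref{E1} can be prescribed arbitrarily.

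Now add $t$ to all four variables belonging to $p=p_l-p_m$. This leaves \eqref{E1} unchanged, and changes only the $l$-th and $m$-th left sides of \eqref{E2}, by $t$ and $-t$ respectively. Changing $\sigma$ also leaves \eqref{E1} unchanged, and changes all left sides of \eqref{E2} equally. These changes span $\mathbb R^M$, which proves surjectivity.

A surjective matrix has a right inverse that stays bounded under small perturbations. Hence, for small $h$, the system \eqref{E1}--\eqref{E2} has a solution with $\sigma\to1$ and $E\to0$. We use this solution from now on. By \eqref{fourier}, $\Gamma$ is positive definite for small $h$.

\subsection{The Bessel Bound}

The Gram matrix of $(v_i)$ acts by convolution with $G$, so $\sup\hat G$ is a Bessel bound. We have
\[
 G(j)=(1-\rho)^2\Gamma(j)-\rho\big(\Gamma(j+1)-2\Gamma(j)+\Gamma(j-1)\big).
\]
The contribution of $F+E$ converges in $\ell^1$ to $\delta_{j0}-w(j)$. The contribution of $\psi$ is supported on $O(1/h)$ indices, where it equals
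\[
 \frac{\sigma h}{2\alpha M}(\alpha^2\psi-\psi'')(hj)+O(h^2).
\]
Its $\ell^1$ norm therefore tends to the last term on the left of \eqref{JM}. Together with \eqref{fourier}, this gives $\sup\hat G<B$ for small $h$, proving (i).

\subsection{The Levels Away from the Fronts}

Since $\ell_{k+i}(R_k(s))=Q_k\ell_i(R_0(s))$, it suffices to prove (iii) for $k=0$. Taylor's formula and the compact support of $\psi$ give
\[
 e^{-hj/2}T(j)=\frac1M\Phi(hj)+S(j)+o(1)
\]
uniformly in $j\in\mathbb Z$. Using \eqref{Rks} and the uniform continuity of $\Phi$, we obtain
\begin{align*}
 \ell_i(R_0(s))&=\sum_le^{-h(i-p_l)/2}\big[(1-s_l)T(i-p_l)+s_l\rho T(i-p_l-1)\big]\\
 &=\Phi(hi)+\sum_l\big[(1-s_l)S(i-p_l)+s_lS(i-p_l-1)\big]+o(1),
\end{align*}
uniformly in $i$ and $s$. Recall that $Q_1\to1$. There are three cases.

If $|i-p_l|>J$ for all $l$, the last sum vanishes, and (iii) follows from \eqref{Phi}.

If $|i-p_l|\le J$ for some $l$, then only this $l$ contributes, and $\Phi(hi)=1/2+o(1)$. When in addition $i-p_l\notin\{0,1\}$, the level is within $o(1)$ of the interval $[0,1-1/J]$ by \eqref{S}. This again gives (iii).

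It remains to consider $i=p_l+1$. By \eqref{E1}, $v_i$ is orthogonal to $v_{p_m}$ for $m\ne l$, so its level is an affine function of $s_l$ alone. At $s_l=0$ it is $1-1/J+o(1)$. At $s_l=1$ it is exactly $\ell_{p_l+1}(R_1)=Q_1$. It therefore lies in $[0,Q_1]$ for small $h$. This proves (iii) and the proposition. \qed

\section{Proof of Proposition \ref{profile}}\label{sec-profile}

We begin with a function that is extremal at the endpoint. Write $a=\alpha_*$ and $t_0=\log(1+\gamma)$. The definition of $\alpha_*$ and equation \eqref{gamma} give
\begin{equation}\label{ident}
 \gamma(\tfrac12-a)=2a,\qquad(1+\gamma)(\tfrac12-a)=\tfrac12+a,\qquad(1+\gamma)^{3/2+a}=\gamma(2+\gamma).
\end{equation}
From $1.1<\gamma<1.2$ we get $0.17<a<0.19$ and $t_0<0.8$. Define
\[
 \psi_*(t)=\begin{cases}(1+\gamma)e^{a|t|}-\gamma e^{|t|/2},&|t|\le t_0,\\ \gamma e^{-|t|/2},&|t|>t_0 .\end{cases}
\]
By \eqref{ident}, the two formulas and their first derivatives agree at $\pm t_0$. Also $\psi_*(0)=1$ and $\psi_*'(0+)=-a$. Thus, as distributions,
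\[
 \tfrac14\psi_*-\psi_*''=2a\,\delta_0+(\tfrac12+a)^2e^{a|t|}\mathbf 1_{|t|<t_0}.
\]
Taking Fourier transforms and using $(\sin x)/x\ge-1/\pi$, we find
\begin{align*}
 \tfrac12(\tfrac14+\omega^2)\hat\psi_*(\omega)&=a+(\tfrac12+a)^2\int_0^{t_0}e^{at}\cos(\omega t)\,dt\\
 &\ge a-(\tfrac12+a)^2\Big(\frac{t_0}\pi+\int_0^{t_0}(e^{at}-1)\,dt\Big)\ge0.17-0.48\,(0.26+0.07)>0 .
\end{align*}
Hence $\psi_*$ is positive definite. In particular $|\psi_*|\le1$, and so
\begin{equation}\label{decay}
 e^{|t|/2}|\psi_*(t)|\le\max(\gamma,\sqrt{1+\gamma})<\tfrac32 .
\end{equation}

Let $\Phi_*=e^{-t/2}(a\psi_*-\psi_*')/(2a)$. By \eqref{ident},
\[
 \Phi_*(t)=\begin{cases}-1,&t\le-t_0,\\ (1+\gamma)(e^{-(1/2+a)t}-e^{-t}),&-t_0<t<0,\\ 1,&0<t\le t_0,\\ (1+\gamma)e^{-t},&t>t_0 .\end{cases}
\]
On $(-t_0,0)$ this increases from $-1$ to $0$. Thus $|\Phi_*|\le1$.

Now let $\alpha>a$, and write $Lu=e^{-t/2}(\alpha u-u')/(2\alpha)$. Then
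\[
 L\psi_*=\frac a\alpha\Phi_*+\Big(1-\frac a\alpha\Big)\frac{e^{-t/2}\psi_*}2,
\]
so $\|L\psi_*\|_\infty<1$ by \eqref{decay}.

It remains to truncate and smooth. Choose an even, non-negative, positive definite $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, for example the normalized autocorrelation of a non-negative bump. The product $\psi_1(t)=\psi_*(t)\chi(t/A)$ is positive definite. By \eqref{decay},
\[
 \|L\psi_1\|_\infty\le\|L\psi_*\|_\infty+O(1/A)<1
\]
for large $A$. Let $\chi_\epsilon$ be the probability density proportional to $\chi(t/\epsilon)$. Then $\psi_2=\psi_1*\chi_\epsilon$ is even, smooth, compactly supported and positive definite. Moreover $L\psi_2=(L\psi_1)*(e^{-t/2}\chi_\epsilon)$, so $\|L\psi_2\|_\infty\le e^{\epsilon/2}\|L\psi_1\|_\infty$. Since $\psi_2(0)\to1$ as $\epsilon\to0$, the function $\psi=\psi_2/\psi_2(0)$ has all the required properties for small $\epsilon$. \qed

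\section{Proof of Theorem \ref{upper}}

Write $q_n=\langle r_{n-1},d_n\rangle$ and $a_n=\|r_n\|^2$. We use throughout that
\begin{equation}\label{basic}
 a_{n+1}=a_n-q_{n+1}^2,\qquad\langle r_n,y\rangle\le q_{n+1}\|y\|_{\K}.
\end{equation}
We need a form of \eqref{sil} that keeps track of $\|f\|$. Temlyakov \cite{Tem} proved bounds of this form with exponents up to $1/6$. The idea of comparing residuals at two different times comes from \cite{KT,Sil}.

\begin{lemma}\label{two}
For any dictionary, $\|f\|_{\K}\le1$ implies $\|r_n\|\le C\|f\|^{1-2\alpha_*}n^{-\alpha_*}$ for $n\ge1$.
\end{lemma}

\begin{proof}
Let $b_n=1+q_1+\dots+q_n$, so that $\|r_n\|_{\K}\le b_n$. For $m\le n$, \eqref{basic} gives
\begin{equation}\label{twotime}
 a_m-q_{m+1}(b_n-b_m)\le\langle r_m,r_n\rangle\le q_{n+1}b_m .
\end{equation}
On $[b_m,b_{m+1})$ define $q(b)=q_{m+1}$ and $a(b)=a_m-q_{m+1}(b-b_m)$. If $b_\infty=\lim b_n$ is finite, then $a_n\le b_nq_{n+1}\to0$, and we extend both functions by zero. Thus $a$ is absolutely continuous on $[1,\infty)$, with $a'=-q$.

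Let $x=(1+\gamma)^{1/(2+\gamma)}$. Equation \eqref{gamma} says that $x^{-\gamma-1}+x-1=1/\gamma$. Also $x>2.1^{1/3.2}>1.2>\gamma$. Apply \eqref{twotime} with $b\in[b_m,b_{m+1})$ and $xb\in[b_n,b_{n+1})$, letting $n\to\infty$ if $xb\ge b_\infty$. This gives
\begin{equation}\label{delay}
 a(b)\le b\,q(xb)+(x-1)\,b\,q(b),\qquad b\ge1 .
\end{equation}
Fix $X\ge1$ and set
\[
 A=a(X)X^\gamma,\qquad I=\int_1^Xa(b)b^{\gamma-1}db,\qquad K=\int_1^Xq(b)b^\gamma db=a_0-A+\gamma I .
\]
Since $\int_X^{xX}q(b)\,db\le a(X)$, we have $\int_1^Xq(xb)b^\gamma db\le x^{-\gamma-1}K+A/x$. Multiplying \eqref{delay} by $b^{\gamma-1}$ and integrating therefore yields
\[
 I\le\frac K\gamma+\frac Ax=I+\frac{a_0}\gamma-\Big(\frac1\gamma-\frac1x\Big)A .
\]
Hence $A\le Ca_0$, and in particular $a_nb_n^\gamma\le Ca_0$.

We may assume $a_n>0$. For $m<n$, \eqref{basic} gives $a_{m+1}\le a_m-a_m^2/b_n^2$, so $1/a_{m+1}\ge1/a_m+1/b_n^2$. Thus $na_n\le b_n^2$. Eliminating $b_n$ gives $a_n^{1+\gamma/2}\le Ca_0n^{-\gamma/2}$, which is the claim.
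\end{proof}

To prove Theorem \ref{upper}, normalize $\|f\|_{\K}=1$. We show that the variation norm of the residual decreases while the steps are large. Livshitz \cite{Liv2} uses a similar monotonicity argument.

Let $d\in\D$, and let $r=yd+\sum_iy_iu_i$ be a finite combination of atoms with $u_i\ne\pm d$ and $|y|+\sum_i|y_i|\le b\le1$. Then $|\langle r,d\rangle-y|\le\mu$, and so
\begin{equation}\label{l1}
 \|r-\langle r,d\rangle d\|_{\K}\le b-|y|+\mu\le b-|\langle r,d\rangle|+2\mu .
\end{equation}
The variation norm is lower semicontinuous on $H$, so \eqref{l1} extends to all $r$ with $\|r\|_{\K}\le b$.

Let $m\ge0$ be the first index with $q_{m+1}<3\mu$. By \eqref{l1}, $\|r_n\|_{\K}\le1-n\mu$ for $n\le m$, and in particular $m\le1/\mu$. From \eqref{basic} we get $a_{n+1}\le a_n-a_n^2$ for $n<m$, and $a_m\le3\mu$. Thus $a_n\le1/n$ for $1\le n\le m$, and $a_n\le3\mu\le6/n$ for $m<n\le2/\mu$.

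For $n>2/\mu$, apply Lemma \ref{two} to the target $r_m$ with $n-m\ge n/2$ steps. This gives
\[
 \|r_n\|\le C\mu^{1/2-\alpha_*}n^{-\alpha_*}=Cn^{-1/2}(\mu n)^{1/2-\alpha_*},
\]
and completes the proof. \qed

\section{Proof of Theorem \ref{one}}

Let $\eta>0$ be a small absolute constant, and put $p=1-\eta$ and $\epsilon=\eta^2$. Let $m_0$ be an integer that is large in terms of $\eta$. Until the last paragraph, constants denoted by $C$ are independent of $\eta$ and $m_0$. Define
\[
 g=\sum_{i\ge1}g_ie_i,\qquad g_i=i^{-p},\qquad f=g-\sum_{i\le m_0}g_ie_i,
\]
and adjoin $g/\|g\|$ to the standard basis $(e_i)$.

Every residual is $\lambda g$ plus a finitely supported vector. Initially $\lambda=1$, and $\lambda$ changes only when the extra atom is selected. We will show that $\lambda$ changes very slowly. The reason is that changing it disturbs coordinates that were already removed, and the residual has too little energy to pay for removing them again.

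Call $i$ \emph{used} if $i\le m_0$ or if $\pm e_i$ has been selected. Let $z$ be the restriction of the residual $r$ to the used coordinates, and let $\Sigma$ be the sum of $g_i^2$ over the unused ones. Then $\Sigma$ is non-increasing in time, and
\begin{equation}\label{energy}
 \|r\|^2=\|z\|^2+\lambda^2\Sigma .
\end{equation}
Let $\theta_k=2^{-k}m_0^{-p}$. Set $t_0=0$, and for $k\ge1$ let $t_k$ be the first time at which all correlations are at most $\theta_k$. These times are finite because the step coefficients are square summable. We call the steps from $t_k$ to $t_{k+1}$ stage $k$. Each of them has coefficient greater than $\theta_k/2$, and at time $t_k$ every coordinate of $r$ has modulus at most $\theta_k$.

Let $\lambda_k$ be the value of $\lambda$ at time $t_k$. We prove by induction on $k$ that
\begin{equation}\label{slow}
 |\lambda-\lambda_k|\le\epsilon\lambda_k\qquad\text{at all times from $t_k$ to $t_{k+1}$.}
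\end{equation}

\subsection{The Residual at the Start of a Stage}

Assume \eqref{slow} for the stages before $k$, and put $m_j=(\lambda_j/\theta_j)^{1/p}$ for $j\le k$. For small $\eta$,
\begin{equation}\label{growth}
 2<(2-2\epsilon)^{1/p}\le m_{j+1}/m_j\le3\qquad(j<k).
\end{equation}
A coordinate $i$ first used in a stage $j<k$ satisfies $(1+\epsilon)\lambda_jg_i>\theta_j/2$, and hence $i\le3m_j$. At time $t_k$ every $i<m_k$ is used, since $\lambda_kg_i>\theta_k$. Therefore
\begin{equation}\label{tail}
 \lambda_k^2\Sigma(t_k)\le C\lambda_k^2m_k^{1-2p}=Cm_k\theta_k^2 .
\end{equation}

If $k=0$, then $z(t_k)=0$. Otherwise consider a coordinate $i$ first used in stage $k-l$, where $l\ge1$ and we take $l=k$ for $i\le m_0$. Its value at time $t_k$ is $(\lambda_k-\lambda')g_i$. Here $\lambda'$ is the value of $\lambda$ when $\pm e_i$ was last selected, or $\lambda'=1$ if it never was. By \eqref{slow},
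\[
 |\lambda_k-\lambda'|\le2l\epsilon(1-\epsilon)^{-l}\lambda_k\le C\epsilon2^{l/2}\lambda_k .
\]
Also $i\le3\cdot2^{-l}m_k$ and $\lambda_kg_i=\theta_k(m_k/i)^p$. The coordinate thus has modulus at most $C\epsilon\theta_k(m_k/i)^{3/2}$. It follows that
\begin{equation}\label{zbound}
 \|z(t_k)\|^2\le\theta_k^2\sum_{i\ge1}\min\big(1,C\epsilon^2(m_k/i)^3\big)\le C\epsilon^{2/3}m_k\theta_k^2 .
\end{equation}

\subsection{The Energy Balance Within a Stage}

Suppose that \eqref{slow} first fails at time $t$ in stage $k$, and put $\Delta=|\lambda(t)-\lambda_k|>\epsilon\lambda_k$. Selecting an unused coordinate does not change $\|z\|$. Selecting a used coordinate with coefficient $q$ lowers $\|z\|^2$ by $q^2$. By \eqref{energy}, a step that changes $\lambda$ to $\lambda'$ changes $\|z\|^2$ by a signed amount at most $(\lambda^2-\lambda'^2)\Sigma$.

Between $t_k$ and $t$, the partial sums of the numbers $\lambda^2-\lambda'^2$ are at most $2\lambda_k\Delta$. Since $\Sigma$ is non-negative and non-increasing, summation by parts together with \eqref{tail} and \eqref{zbound} gives
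\begin{equation}\label{balance}
 \|z(t)\|^2+\sum q^2\le\|z(t_k)\|^2+2\lambda_k\Delta\Sigma(t_k)\le C\Big(\epsilon^{2/3}+\frac\Delta{\lambda_k}\Big)m_k\theta_k^2 .
\end{equation}
The sum on the left runs over the steps between $t_k$ and $t$ that select a used coordinate.

Now fix $i\le\epsilon m_k$. This coordinate is used at time $t_k$. The coefficients of the steps on $\pm e_i$ between $t_k$ and $t$ must total at least $\Delta g_i-\theta_k-|z_i(t)|$, and each exceeds $\theta_k/2$. The contribution of $i$ to the left side of \eqref{balance} is therefore at least
\[
 z_i(t)^2+\frac{\theta_k}2\big(\Delta g_i-\theta_k-|z_i(t)|\big)\ge\frac12\theta_k\Delta g_i-\theta_k^2 .
\]
Since $\epsilon^\eta\to1$ as $\eta\to0$, and $m_k\ge m_0$ is large,
\[
 \sum_{i\le\epsilon m_k}g_i\ge\frac{(\epsilon m_k)^\eta-1}\eta\ge\frac{m_k^\eta}{2\eta}=\frac{m_k\theta_k}{2\eta\lambda_k}.
\]
Inserting this in \eqref{balance} and dividing by $m_k\theta_k^2$, we get
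\[
 \frac1{4\eta}\,\frac\Delta{\lambda_k}\le C\Big(\epsilon^{2/3}+\frac\Delta{\lambda_k}\Big).
\]
For small $\eta$ this forces $\Delta/\lambda_k\le C\eta^{7/3}<\epsilon$, a contradiction. This proves \eqref{slow}.

\subsection{The Rate of Convergence}

Constants may now depend on $\eta$ and $m_0$. Let $p'=p/\log_2(2-2\epsilon)$, which lies in $(1/2,1)$ for small $\eta$. By \eqref{growth}, $\theta_k\ge cm_k^{-p'}$. At time $t_k$ every $i>3m_k$ is unused, so
\[
 \|r_{t_k}\|\ge c\,\theta_k\sqrt{m_k}\ge c\,m_k^{1/2-p'} .
\]
Every $i<m_k$ is used at that time, so $t_k\ge m_k-m_0-1$. If $t_k\le n<t_{k+1}$, then $m_{k+1}\le3(n+m_0+1)$, and hence
\[
 \|r_n\|\ge\|r_{t_{k+1}}\|\ge c\,(n+1)^{1/2-p'} .
\]
This proves the theorem with $\delta=1-p'$. \qed

\end{document}
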